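\documentclass[a4paper,11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\setcitestyle{square}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\def \bN {\mathbb{N}}
\def \bR {\mathbb{R}}
\def \bZ {\mathbb{Z}}
\def \cA {\mathcal{A}}
\def \cB {\mathcal{B}}
\def \cD {\mathcal{D}}
\def \cO {\mathcal{O}}
\def \cP {\mathcal{P}}
\def \cT {\mathcal{T}}
\def \cW {\mathcal{W}}
\def \NN {\mathcal{NN}}
\def \one {\mathbf{1}}
\def \sA {\mathsf{A}}
\def \sD {\mathsf{D}}
\def \sH {\mathsf{H}}
\def \sV {\mathsf{V}}

\begin{document}
\title{A simple proof of the approximation rate of deep ReLU neural networks
for Sobolev and Besov functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
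\maketitle

\begin{abstract}
This paper gives a short proof of Yang's theorem that ReLU networks of width $W$ and depth $L$ approximate functions in $\cW^{s,q}([0,1]^d)$ and $\cB^s_{q,r}([0,1]^d)$ with $L^p$ error $\cO((WL)^{-2s/d})$ whenever $1/q-1/p<s/d$. The proof covers the full range of parameters and yields the slightly better rate $\cO((W^2L^2\log W)^{-s/d})$. It needs no encoding of sparse vectors, no division of the network among scales and no approximate multiplication. Instead, we generate an adaptive piecewise polynomial approximation by a single sequence of linear maps from a fixed finite list. The network looks up a stored point of the resulting orbit and replays a short part of the sequence.
\end{abstract}

\section{Introduction}

A basic task in the theory of deep learning is to determine how large a neural network must be to approximate a given class of functions. For ReLU networks, \citet{yarotsky2017error} and \citet{suzuki2019adaptivity} recovered the classical rates for Sobolev and Besov functions up to logarithmic factors. \citet{yarotsky2018optimal} found that very deep networks can double the exponent in these rates by means of the bit extraction technique of \citet{bartlett1998almost}.

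We consider the class $\NN(W,L)$ of ReLU networks with width $W$ and depth $L$, target functions with smoothness $s$ in $L^q([0,1]^d)$, and errors measured in $L^p([0,1]^d)$. For $p=q=\infty$, the doubled exponent was extended to higher smoothness by \citet{yarotsky2020phase} and \citet{lu2021deep}. The rate $\cO((W^2L^2\log W)^{-s/d})$ was obtained for H\"older functions by \citet{shen2022optimal} when $s\le 1$, and recently by \citet{nagler2026optimal} for all $s>0$. For general $p$ and $q$ with $1/q-1/p<s/d$, \citet{siegel2023optimal} proved the rate $\cO(L^{-2s/d})$ at fixed width. Under the same condition, \citet[Theorems 2.1 and 2.2]{yang2025optimal} proved that
\begin{equation}\label{yang bound}
\inf_{g\in \NN(W,L)} \|f-g\|_{L^p([0,1]^d)} \le C (WL)^{-2s/d}
\end{equation}
on the unit balls of $\cW^{s,q}([0,1]^d)$ and $\cB^s_{q,r}([0,1]^d)$, for all sufficiently large $W$ and $L$. Our purpose is to give a simpler proof of (\ref{yang bound}). The argument also gains a factor $(\log W)^{-s/d}$, which to our knowledge is new for $p>q$.

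The case $p>q$ is the hard one, since the approximation has to adapt to $f$. \citet{siegel2023optimal} and \citet{yang2025optimal} split $f$ into scales and build one network for each scale, and \citet{yang2026anisotropic} carry this method over to anisotropic spaces. In \citet{yang2025optimal}, the coefficients are stored by two encoding algorithms of Siegel, one for sparse and one for dense vectors. The scales are then divided into four ranges, and five parameters are tuned so that all the networks fit into the given width and depth.

We treat all scales at once. We start from an adaptive dyadic partition with quantized polynomials, in the manner of the entropy estimates of \citet{birman1967piecewise} and the tree encoders of \citet{cohen2001tree}. Our main observation is that a depth-first walk through the tree of this partition, including all updates of the polynomial, can be performed by a fixed finite list of linear maps on a space of fixed dimension. Accuracy $N^{-s/d}$ requires $\cO(N)$ steps. A network can store $W^2L$ states of the walk, and it can replay about $L\log W$ steps from any of them, so we may take $N\asymp W^2L^2\log W$. The replay rests on a lemma that converts programs into networks. The same lemma locates the input and evaluates the polynomial.

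Section \ref{sec: main results} states the theorems, together with the two classical facts on function spaces that we use. Section \ref{sec: proof} contains the proof, which does not rely on any earlier result about neural networks. The letter $C$ denotes a constant whose value can differ between occurrences. It depends only on $s,p,q$ and $d$ unless we indicate otherwise.

\section{Main approximation results}\label{sec: main results}

Let $\sigma(t)=\max\{t,0\}$ act on vectors coordinatewise. We write $\NN(W,L)$ for the set of maps
\[
A_L\circ\sigma\circ A_{L-1}\circ\cdots\circ\sigma\circ A_0,
\]
where the $A_\ell$ are affine and each of the $L$ hidden layers has at most $W$ neurons. The input and output dimensions will be clear from the context. These classes increase with $W$, and also with $L$ because $\sigma\circ\sigma=\sigma$.

Let $s>0$, $1\le q,r\le\infty$ and $k=\lfloor s\rfloor+1$. The modulus of smoothness of $f\in L^q([0,1]^d)$ is $\omega_k(f,t)_q=\sup_{|h|<t}\|\Delta_h^kf\|_{L^q}$, where $\Delta_h^k$ is the $k$-th difference with step $h$ and the norm is taken over those $x$ with $x,x+kh\in[0,1]^d$. The Besov space $\cB^s_{q,r}=\cB^s_{q,r}([0,1]^d)$ has the norm
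\[
\|f\|_{\cB^s_{q,r}}=\|f\|_{L^q([0,1]^d)}+\big\|t^{-s}\omega_k(f,t)_q\big\|_{L^r((0,\infty),dt/t)}.
\]
For integer $s$, $\cW^{s,q}=\cW^{s,q}([0,1]^d)$ is the usual Sobolev space. For other $s$, it is the Sobolev--Slobodeckij space, which equals $\cB^s_{q,q}$ with an equivalent norm.

\begin{theorem}\label{app of sobolev}
Suppose that $s>0$ and $1\le p,q\le\infty$ satisfy $1/q-1/p<s/d$. There are constants $C,W^*,L^*$, depending only on $s,p,q,d$, such that for all $W\ge W^*$, $L\ge L^*$ and $f\in\cW^{s,q}$,
\[
\inf_{g\in\NN(W,L)}\|f-g\|_{L^p([0,1]^d)}\le C\|f\|_{\cW^{s,q}}\,(W^2L^2\log W)^{-s/d}.
\]
\end{theorem}

\begin{theorem}\label{app of besov}
Suppose that $s>0$ and $1\le p,q,r\le\infty$ satisfy $1/q-1/p<s/d$. There are constants $C,W^*,L^*$, depending only on $s,p,q,r,d$, such that for all $W\ge W^*$, $L\ge L^*$ and $f\in\cB^s_{q,r}$,
\[
\inf_{g\in\NN(W,L)}\|f-g\|_{L^p([0,1]^d)}\le C\|f\|_{\cB^s_{q,r}}\,(W^2L^2\log W)^{-s/d}.
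\]
\end{theorem}

No relation between $W$ and $L$ is assumed, so these theorems contain (\ref{yang bound}). By \citet[Theorem 3]{siegel2023optimal}, the worst-case error on either unit ball is at least a constant times $\min\{W^2L^2\log(WL),W^3L^2\}^{-s/d}$. Our rate is therefore sharp up to a constant if $W$ is bounded or if $L$ is at most a fixed power of $W$. Like \citet{yang2025optimal}, we put no restriction on the size of the weights. In this respect the result of \citet{nagler2026optimal} for H\"older functions is stronger, since it holds with bounded weights.

We now state the facts that we take from the literature. Let $\Omega=[0,1)^d$, and let $\cD_\ell$ be the partition of $\Omega$ into dyadic cubes $Q=x_Q+[0,2^{-\ell})^d$. We call $\ell\ge0$ the level of $Q$. Put $\Gamma=\{0,\dots,k-1\}^d$ and let $\cP$ be the span of the monomials $x^\gamma$, $\gamma\in\Gamma$. Let $\cP^\ell$ consist of the functions that agree with an element of $\cP$ on each cube of $\cD_\ell$.
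\begin{enumerate}[label=\textnormal{(F\arabic*)},parsep=0pt]
\item The spaces $\cW^{s,q}$ and $\cB^s_{q,r}$ embed continuously into $\cB^s_{q,\infty}$. If $s>d/q$, each element of $\cB^s_{q,\infty}$ has a representative that is continuous on $[0,1]^d$. See \citet{triebel1992theory}.
\item If $\|f\|_{\cB^s_{q,\infty}}\le1$, there are $S_\ell\in\cP^\ell$ with $\|f-S_\ell\|_{L^q(\Omega)}\le C2^{-s\ell}$ for all $\ell\ge0$. This is the Whitney estimate on uniform grids. See \citet{devore1988interpolation} and \citet{devore1998nonlinear}.
\end{enumerate}

\section{Constructive proof of the approximation bounds}\label{sec: proof}

Subsection \ref{sec: basic} gives two elementary network constructions. Subsection \ref{sec: orbits} combines them to retrieve any point of a long orbit. In Subsection \ref{sec: poly} we write an adaptive piecewise polynomial as such an orbit, and in Subsection \ref{sec: sobolev} we choose the piecewise polynomial. Throughout, $W\ge2$ and $L\ge1$ are integers and
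\begin{equation}\label{K and N}
K:=L\lfloor\log_2W\rfloor,\qquad N:=W^2LK.
\end{equation}
Note that $N\ge4$ and $\log_2N\le CK$.

\subsection{Basic constructions of neural networks}\label{sec: basic}

Composing networks adds their depths, and running them in parallel adds their widths. A number can be carried through a layer by two neurons, since $t=\sigma(t)-\sigma(-t)$. We use these rules freely.

Both constructions below use the same two-neuron gate. For $M\ge1$ and $0<\epsilon\le1$, let
\[
G(t,y):=\sigma(2Mt/\epsilon+M+y)-\sigma(2Mt/\epsilon+M).
\]
Then $0\le G(t,1)\le1$ for all $t\in\bR$, and
\begin{equation}\label{gate}
G(t,y)=y\,\one\{t\ge0\}\qquad\mbox{if } |y|\le M \mbox{ and } t\notin(-\epsilon,0).
\end{equation}
For a vector $y$ we apply $G$ to each coordinate. On any finite set of pairs $(t,y)$, the identity (\ref{gate}) holds once $M$ is large and $\epsilon$ is small.

A \emph{program} of length $n$ on $\bR^D$ is a list of instructions
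\[
\mbox{if } \lambda_j(z)\ge0 \mbox{ then } z\leftarrow F_j(z),\qquad j=1,\dots,n,
\]
executed in order, where $\lambda_j:\bR^D\to\bR$ and $F_j:\bR^D\to\bR^D$ are affine. Taking $\lambda_j=0$ gives an unconditional assignment. We call a set $X\subset\bR^D$ of inputs \emph{admissible} if it is bounded and, for some $\epsilon>0$, no test value $\lambda_j(z)$ met in a run starting from $X$ lies in $(-\epsilon,0)$. Every finite set is admissible.

Describing networks by programs is an established idea \citep{koiran1997neural,huybrechs2025algorithmic}. The next lemma executes $\lfloor\log_2W\rfloor$ instructions in two layers by trying all outcomes of the tests, in the way that \citet{bartlett2019nearly} extract several bits at a time.

\begin{lemma}\label{program}
Given a program of length at most $K$ on $\bR^D$ and an admissible set $X$, there is a network in $\NN(4DW,2L)$ that computes the output of the program on $X$.
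\end{lemma}

\begin{proof}
Cut the program into at most $L$ parts of length at most $\lfloor\log_2W\rfloor$. The inputs that reach each part form an admissible set for it. So it is enough to realize a program of length $n$, where $2^n\le W$, by two layers.

For a string $b\in\{0,1\}^j$ with $0\le j\le n$, let $F^b$ be the affine map obtained by executing the first $j$ instructions with the outcomes of the tests prescribed by $b$, where $1$ means success. The first layer carries the input $z$ and computes the $2^n-1$ numbers
\[
\beta_b:=G\big(\lambda_{j+1}(F^b(z)),1\big)\in[0,1],\qquad b\in\{0,1\}^j,\quad 0\le j<n.
\]
For $b\in\{0,1\}^n$, put $\mu_b:=\sum_{j=1}^n|b_j-\beta_{b_1\cdots b_{j-1}}|$. Each term has the form $\beta$ or $1-\beta$, so $\mu_b$ is an affine function of the first layer.

Choose $\epsilon\le 1$ as in the definition of admissibility, and let $M\ge1$ bound all coordinates of all $F^b$ on $X$. Let $z\in X$ and let $b^*$ be the true string of outcomes. By (\ref{gate}), $\beta_{b^*_1\cdots b^*_{j-1}}=b^*_j$ for every $j$. Hence $\mu_{b^*}=0$. If $b\ne b^*$, the first position where they differ shows that $\mu_b\ge1$. The output of the program is therefore
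\[
F^{b^*}(z)=\sum_{b\in\{0,1\}^n}G\big(-\mu_b,F^b(z)\big),
\]
which takes one more layer. The two layers have at most $2W+2D$ and $2DW$ neurons.
\end{proof}

The second lemma stores $W^2L$ arbitrary vectors. Results of this type are due to \citet{shen2019nonlinear} and \citet{daubechies2022nonlinear}. We only need finitely many inputs, which permits a short proof.

\begin{lemma}\label{table}
Let $n=W^2L$, let $v_1\le\dots\le v_n$ be real numbers and let $y_1,\dots,y_n\in\bR^D$. For every finite set $U\subset\bR$, there is $g\in\NN(8DW,2L)$ such that
\[
g(u)=\sum_{i=1}^ny_i\,\one\{u\ge v_i\},\qquad u\in U.
\]
\end{lemma}

\begin{proof}
Suppose first that $L=1$. Arrange the data row by row in $W\times W$ arrays $(v_{i,j})$ and $(y_{i,j})$. The first layer carries $u$ and uses (\ref{gate}) to compute the bits $\beta_i=\one\{u\ge v_{i,1}\}$ for $2\le i\le W$. These bits are non-increasing in $i$. Put $I=1+\sum_{i=2}^W\beta_i$. Any quantity $\alpha_I$ that depends only on $I$ is an affine function of the bits, because $\alpha_I=\alpha_1+\sum_{i=2}^W(\alpha_i-\alpha_{i-1})\beta_i$. We have $v_{i,j}\le u$ for $i<I$ and $v_{i,j}>u$ for $i>I$. So the required sum equals
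\[
\sum_{i<I}\sum_{j=1}^Wy_{i,j}+\sum_{j=1}^WG(u-v_{I,j},\,y_{I,j}),
\]
which a second layer computes with $2D+2DW$ neurons. For general $L$, split the sum into $L$ parts of $W^2$ terms and compute them one after another. Carrying $u$ and the partial sum takes $2+2D$ further neurons.
\end{proof}

\subsection{Representation of orbits}\label{sec: orbits}

A network can hold $N$ vectors, rather than $W^2L$, if each arises from the previous one by one of a few affine maps. We store every $K$-th vector and pack the steps in between into the digits of one number. This two-scale scheme goes back to \citet{yarotsky2018optimal}. It was applied to Taylor coefficients on uniform grids by \citet{yarotsky2020phase} and \citet{nagler2026optimal}.

\begin{proposition}\label{orbit}
Let $T_1,\dots,T_B$ be affine maps of $\bR^D$. Let $z_0,\dots,z_n\in\bR^D$ with $n\le N$ satisfy $z_t=T_{w_t}(z_{t-1})$, where $w_t\in\{1,\dots,B\}$. Suppose that the first coordinates $v_t$ of $z_t$ are non-decreasing in $t$. Then, for every finite set $U\subset[v_0,v_n)$, there is $g\in\NN(CW,CL)$, with $C$ depending only on $B$ and $D$, such that
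\[
g(u)=z_t\qquad\mbox{whenever } u\in U \mbox{ and } v_t\le u<v_{t+1}.
\]
\end{proposition}

\begin{proof}
For $n<t\le N$, put $w_t=0$ and $z_t=z_n$. Define
\[
c_i:=\sum_{j=1}^Kw_{iK+j}(B+1)^{-j}\in[0,1),\qquad 0\le i<W^2L.
\]
Let $u\in U$ and $v_t\le u<v_{t+1}$. The largest $i$ with $v_{iK}\le u$ is $i=\lfloor t/K\rfloor$. Apply Lemma \ref{table} with the thresholds $v_0,v_K,v_{2K},\dots$ and with the vectors whose partial sums are $(z_0,c_0),(z_K,c_1),(z_{2K},c_2),\dots$. This gives a network that maps $u$ to $(u,z,c,y)=(u,z_{iK},c_i,0)$, where $y\in\bR^D$. We follow it by $K$ repetitions of these instructions:
\begin{enumerate}[label=\textnormal{(\alph*)},parsep=0pt]
\item if $u$ is at least the first coordinate of $z$, then $y\leftarrow z$;
\item $c\leftarrow(B+1)c$;
\item for $w=B,B-1,\dots,1$: if $c\ge w$, then $(c,z)\leftarrow(c-w,T_w(z))$.
\end{enumerate}
After (b), the integer part of $c$ is the next digit of $c_i$. If this digit is zero, no test in (c) succeeds. Otherwise the first test to succeed is the one where $w$ equals the digit. It leaves $c<1$, so the remaining tests fail. Thus (a) inspects $z_{iK},\dots,z_{iK+K-1}$ in turn, and the last vector it copies is $z_t$. The program has length $(B+2)K$ and receives finitely many inputs. Lemma \ref{program}, with $(B+2)L$ in place of $L$, completes the proof.
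\end{proof}

\subsection{Representation of piecewise polynomials}\label{sec: poly}

A cube $R\in\cD_\ell$ has $2^d$ children in $\cD_{\ell+1}$, with corners $x_R+2^{-\ell-1}e$ for $e\in\{0,1\}^d$. We order them by $\nu(e):=\sum_{i=1}^d2^{i-1}e_i\in\{0,\dots,2^d-1\}$. A \emph{tree} $\cT$ is a finite set of cubes obtained from $\{\Omega\}$ by repeatedly adding all children of one of its members. Its leaves partition $\Omega$.

Fix $\eta>0$. To $Q\in\cD_\ell$ we attach the basis $\Phi_Q=(\phi_{Q,\gamma})_{\gamma\in\Gamma}$ of $\cP$ given by
\[
\phi_{Q,\gamma}(x):=\eta\,2^{d\ell/p}\big(2^\ell(x-x_Q)\big)^\gamma,\qquad x\in\bR^d.
\]
We consider polynomials $P_Q\in\cP$, $Q\in\cT$, where $P_\Omega$ is arbitrary and, whenever $Q$ is a child of $R$,
\begin{equation}\label{increments}
P_Q=P_R+\sum_{\gamma\in\Gamma}a_{Q,\gamma}\,\phi_{Q,\gamma}\qquad\mbox{with } a_Q\in\bZ^\Gamma.
\end{equation}
They define a piecewise polynomial $S$, which equals $P_Q$ on each leaf $Q$.

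Our network will evaluate $S$ exactly at the rounded point $\bar x:=2^{-m}\lfloor2^mx\rfloor$, where $m\in\bN$ and the floor is taken coordinatewise. Since networks are continuous, we follow \citet{lu2021deep} and first leave out a thin region near the jumps. That is, we work on
\[
\Omega_{m,\epsilon}:=\big\{x\in\Omega: x_i\notin2^{-m}\bZ+(-\epsilon,0)\mbox{ for } i=1,\dots,d\big\}.
\]

\begin{proposition}\label{rep of poly}
Let $\cT$ and $S$ be as above. Suppose that all cubes of $\cT$ have level at most $m$, and that
\begin{equation}\label{cost}
m\le C_0\log_2N,\qquad\sum_{Q\in\cT\setminus\{\Omega\}}\log_2(2+\|a_Q\|_\infty)\le C_0N.
\end{equation}
Then, for every $\epsilon>0$, there is $g\in\NN(CW,CL)$ with $g(x)=S(\bar x)$ for all $x\in\Omega_{m,\epsilon}$. The constant $C$ depends only on $C_0$, $k$ and $d$.
\end{proposition}

\begin{proof}
\textbf{Step 1: the walk.} Let $Q$ be the child of $R\in\cD_\ell$ with label $e$. Then $2^{\ell+1}(x-x_Q)=2\cdot2^\ell(x-x_R)-e$. By the binomial theorem, $\Phi_Q=\Lambda_e\Phi_R$ for a matrix $\Lambda_e$ that does not depend on $R$. This matrix is invertible, since it takes a basis to a basis. On the space of states $(v,h,\Phi,P)\in\bR\times\bR\times\cP^\Gamma\times\cP$, which has dimension $2+k^{2d}+k^d$, consider the invertible linear maps
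\begin{align*}
\sD_e&:\ (h,\Phi)\leftarrow(2^{-d}h,\Lambda_e\Phi), & \sA_\gamma&:\ P\leftarrow P+\Phi_\gamma,\\
\sV&:\ v\leftarrow v+h, & \sH&:\ P\leftarrow2P.
\end{align*}
Here $\Phi_\gamma$ is the entry of $\Phi$ with index $\gamma$, and the components not shown are unchanged. We call these maps and their inverses \emph{moves}. There are at most $2(2^d+k^d+2)$ of them.

For every integer $a$ we have $\sA_\gamma^{2a}=\sH\sA_\gamma^a\sH^{-1}$, a relation familiar from Baumslag--Solitar groups. By induction on the number of binary digits of $|a|$, it follows that $\sA_\gamma^a$ is a product of at most $C\log_2(2+|a|)$ moves. By (\ref{increments}), applying $\sD_e$ and then all the $\sA_\gamma^{a_{Q,\gamma}}$ takes
\[
(v,|R|,\Phi_R,P_R)\quad\mbox{to}\quad(v,|Q|,\Phi_Q,P_Q)
\]
for any $v$, where $|Q|$ is the volume of $Q$. This uses at most $C\log_2(2+\|a_Q\|_\infty)$ moves, none of which changes $v$. The inverse moves, in reverse order, lead back from $Q$ to $R$.

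Start at $z_0=(0,1,\Phi_\Omega,P_\Omega)$ and traverse $\cT$ depth first, visiting children in the order $\nu$ and applying $\sV$ once at each leaf. Each edge is crossed twice, and the sum in (\ref{cost}) is at least $\#\cT-1$. So we obtain an orbit $z_0,\dots,z_n$ with $n\le CN$. Its first coordinate $v_t$ is the total volume of the leaves finished by time $t$. It is non-decreasing, with $v_0=0$ and $v_n=1$.

\textbf{Step 2: finding the leaf.} For $x\in\Omega$, write $\bar x=\sum_{j=1}^m2^{-j}e^{(j)}$ with $e^{(j)}\in\{0,1\}^d$. Interleaving the digits as in \citet{morton1966computer}, define
\[
u(x):=\sum_{j=1}^m2^{-dj}\nu(e^{(j)})\in[0,1).
\]
Let $Q$ be the leaf containing $x$, and let $\ell\le m$ be its level. Then $\bar x\in Q$ as well. The leaves visited before $Q$ fill exactly the earlier siblings of $Q$ and of its ancestors, and there are $\nu(e^{(j)})$ such siblings at each level $1\le j\le\ell$. Hence, if $z_t\mapsto z_{t+1}$ is the move $\sV$ made at $Q$, then
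\[
v_t=\sum_{j=1}^\ell2^{-dj}\nu(e^{(j)})\le u(x)<v_t+2^{-d\ell}=v_{t+1}.
\]
The last component of $z_t$ is $P_Q$, and $u(x)$ takes finitely many values. So Proposition \ref{orbit}, with a constant multiple of $L$ in place of $L$, gives a network in $\NN(CW,CL)$ that maps $u(x)$ to the monomial coefficients of $P_Q$.

\textbf{Step 3: arithmetic.} It remains to compute $x\mapsto(\bar x,u(x))$ before this network and $(\bar x,P_Q)\mapsto P_Q(\bar x)$ after it. If $t\in[0,1)$ has binary digits $t_1,t_2,\dots$ and $\alpha$ is a fixed number, the program
\begin{equation}\label{digit loop}
\mbox{for } j=1,\dots,m:\quad\mbox{if } t\ge2^{-j}\mbox{ then }(t,w)\leftarrow(t-2^{-j},\,w+\alpha^jy)
\end{equation}
adds $y\sum_{j=1}^m\alpha^jt_j$ to $w$. Run it on copies of $x_i$. With $\alpha=1/2$ and $y=1$ it produces $\bar x_i$. With $\alpha=2^{-d}$ and $y=2^{i-1}$ it produces the contribution of $x_i$ to $u(x)$. Each test value is a coordinate of $x$ minus a multiple of $2^{-m}$, so the inputs $x\in\Omega_{m,\epsilon}$ are admissible.

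When run on a copy of $\bar x_i$ with $\alpha=1/2$, the program (\ref{digit loop}) produces the exact product $y\bar x_i$ for any $y$. A bounded number of such products and sums gives $P_Q(\bar x)=S(\bar x)$. Only finitely many inputs $(\bar x,P_Q)$ occur here, so they are admissible too.

Both programs use a bounded number of variables and have length at most $Cm\le CK$. By Lemma \ref{program}, they are realized in $\NN(CW,CL)$. We obtain $g$ by composing the three networks, carrying $\bar x$ through the middle one.
\end{proof}

\subsection{Approximation of Sobolev and Besov functions}\label{sec: sobolev}

By (F1) and homogeneity, both theorems reduce to the case $\|f\|_{\cB^s_{q,\infty}}\le1$, which we assume from now on. Define $\tau>0$ by $1/\tau=s/d+1/p$. For a dyadic cube $Q$ and $\eta>0$, put
\[
E(Q):=\inf_{P\in\cP}\|f-P\|_{L^p(Q)},\qquad\cA_\eta:=\{Q: E(Q)>\eta\}.
\]
We will subdivide exactly the cubes in $\cA_\eta$. The following count is a form of the estimate of \citet{birman1967piecewise}.

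\begin{lemma}\label{count}
We have $\|f\|_{L^p(\Omega)}\le C$, and $\#\cA_\eta\le C\eta^{-\tau}$ for all $\eta>0$. If $\eta\le1$, every cube in $\cA_\eta$ has level at most $C\log_2(2/\eta)$.
\end{lemma}

\begin{proof}
We only use $\|f\|_{L^q(\Omega)}\le1$ and the inequality in (F2). Both remain true when $q$ is decreased. Replacing $q$ by $\min\{q,p,1+d/s\}$, we may therefore assume that $q\le p$ and $q<\infty$, and we still have $\theta:=s-d/q+d/p>0$.

Let $f_j=S_{j+1}-S_j\in\cP^{j+1}$. Then $\|f_j\|_{L^q(\Omega)}\le C2^{-sj}$ and $f-S_\ell=\sum_{j\ge\ell}f_j$ almost everywhere. The inequality
\[
\|f_j\|_{L^p(Q)}\le C2^{jd(1/q-1/p)}\|f_j\|_{L^q(Q)}
\]
holds for $Q\in\cD_{j+1}$, by scaling and the equivalence of norms on $\cP$. Since $q\le p$, it extends with the same constant to unions of such cubes, and so to all $Q\in\cD_\ell$ with $\ell\le j$. Minkowski's inequality gives
\begin{equation}\label{level bound}
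\bigg(\sum_{Q\in\cD_\ell}\|f-S_\ell\|_{L^p(Q)}^q\bigg)^{1/q}\le C\sum_{j\ge\ell}2^{jd(1/q-1/p)}\|f_j\|_{L^q(\Omega)}\le C2^{-\theta\ell}.
\end{equation}
The case $\ell=0$ bounds $\|f\|_{L^p(\Omega)}$, because $\|S_0\|_{L^p(\Omega)}\le C\|S_0\|_{L^q(\Omega)}\le C$.

For $Q\in\cD_\ell$ we have $E(Q)\le\|f-S_\ell\|_{L^p(Q)}$. So a cube of level $\ell$ can lie in $\cA_\eta$ only if $\eta<C2^{-\theta\ell}$, which is the bound on levels. Moreover, by (\ref{level bound}) the number of such cubes is at most $\min\{2^{d\ell},C\eta^{-q}2^{-\theta q\ell}\}$. Define $\ell_0\in\bR$ by $2^{d\ell_0}=\eta^{-\tau}$. Since $d/\tau-\theta=d/q$, we also have $\eta^{-q}2^{-\theta q\ell_0}=\eta^{-\tau}$. Thus
\[
\#\cA_\eta\le C\eta^{-\tau}\sum_{\ell\ge0}\min\big\{2^{d(\ell-\ell_0)},2^{-\theta q(\ell-\ell_0)}\big\}\le C\eta^{-\tau}.\qedhere
\]
\end{proof}

We can now finish the proof. The region left out of $\Omega_{m,\epsilon}$ is handled by a median of shifted copies. This device is due to \citet{lu2021deep}, and medians of only $\cO(d)$ networks are used by \citet{siegel2023optimal} and \citet{nagler2026optimal}.

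\begin{proof}[Proof of Theorems \ref{app of sobolev} and \ref{app of besov}]
\textbf{Step 1: the piecewise polynomial.} Let $\eta=N^{-1/\tau}$, with $N$ as in (\ref{K and N}). The set $\cA_\eta$ is finite, and it is closed under taking parents because $E(Q)\le E(R)$ for $Q\subset R$. Hence $\Omega$ and the children of the cubes in $\cA_\eta$ form a tree $\cT$, whose leaves satisfy $E(Q)\le\eta$. By Lemma \ref{count}, $\#\cT\le CN$ and the largest level in $\cT$ is $\ell^*\le C\log_2N$. Scaling and the equivalence of norms on $\cP$ give
\begin{equation}\label{stability}
C^{-1}\eta\|a\|_\infty\le\Big\|\sum_{\gamma\in\Gamma}a_\gamma\phi_{Q,\gamma}\Big\|_{L^p(Q)}\le C\eta\|a\|_\infty,\qquad a\in\bR^\Gamma.
\end{equation}

Let $\pi_Q\in\cP$ attain $E(Q)$, and put $P_\Omega=\pi_\Omega$. Suppose that $P_R$ is defined and that $Q\in\cT$ is a child of $R$. Expand $\pi_Q-P_R$ in the basis $\Phi_Q$, round the coefficients to nearest integers $a_{Q,\gamma}$, and define $P_Q$ by (\ref{increments}). The coefficients of $P_Q-\pi_Q$ in this basis are at most $1/2$ in absolute value, whatever rounding was done at earlier levels. So (\ref{stability}) gives
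\begin{equation}\label{local error}
\|f-P_Q\|_{L^p(Q)}\le E(Q)+C\eta,\qquad Q\in\cT.
\end{equation}
There are at most $CN$ leaves, and the error on each is at most $C\eta$. The resulting piecewise polynomial $S$ therefore satisfies
\begin{equation}\label{global error}
\|f-S\|_{L^p(\Omega)}\le C\eta N^{1/p}=CN^{-s/d}.
\end{equation}
If $Q$ is a child of $R\in\cA_\eta$, then (\ref{stability}) and (\ref{local error}) show that
\[
\eta\|a_Q\|_\infty\le C\|P_Q-P_R\|_{L^p(Q)}\le C\big(E(Q)+E(R)+\eta\big)\le CE(R).
\]
Such an $R$ belongs to $\cA_{2^j\eta}$ for exactly $\lceil\log_2(E(R)/\eta)\rceil\ge1$ integers $j\ge0$. By Lemma \ref{count},
\begin{equation}\label{total cost}
\sum_{Q\in\cT\setminus\{\Omega\}}\log_2(2+\|a_Q\|_\infty)\le C\sum_{R\in\cA_\eta}\Big\lceil\log_2\frac{E(R)}{\eta}\Big\rceil=C\sum_{j\ge0}\#\cA_{2^j\eta}\le C\eta^{-\tau}=CN.
\end{equation}

\textbf{Step 2: rounding the input.} Take $m=\ell^*+\lceil(s/d)\log_2N\rceil$ and put $\bar S(x)=S(\bar x)$. On a leaf $Q$ of level $\ell$, the mean value theorem and the equivalence of norms give
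\[
\|S-\bar S\|_{L^p(Q)}\le C2^{-m}|Q|^{1/p}\|\nabla P_Q\|_{L^\infty(Q)}\le C2^{\ell-m}\|S\|_{L^p(Q)}\le CN^{-s/d}\|S\|_{L^p(Q)}.
\]
We have $\|S\|_{L^p(\Omega)}\le C$ by Lemma \ref{count} and (\ref{global error}). Hence
\begin{equation}\label{rounded error}
\|f-\bar S\|_{L^p(\Omega)}\le CN^{-s/d}.
\end{equation}
By (\ref{total cost}) and the choice of $m$, Proposition \ref{rep of poly} applies. For each $\epsilon>0$ it gives $g_\epsilon\in\NN(CW,CL)$ that equals $\bar S$ on $\Omega_{m,\epsilon}$, with $C$ independent of $\epsilon$.

\textbf{Step 3: the whole cube.} Let $0<(2d+1)\epsilon\le2^{-m}$. Define affine maps $\xi_i:\Omega\to\Omega$ by
\[
\xi_i(x):=\big(1-(2d+1)\epsilon\big)x+i\epsilon(1,\dots,1),\qquad i=0,\dots,2d,
\]
and let $g(x)$ be the median of the $2d+1$ numbers $g_\epsilon(\xi_i(x))$. The median is the maximum, over all choices of $d+1$ of these numbers, of their minimum. Since $\max\{a,b\}=a+\sigma(b-a)$ and $\min\{a,b\}=a-\sigma(a-b)$, it is computed by a network whose size depends only on $d$. Thus $g\in\NN(C_1W,C_1L)$ for an integer $C_1=C_1(s,p,q,d)$.

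Fix $x\in\Omega$ and a coordinate. In this coordinate, any two of the points $\xi_i(x)$ differ by at least $\epsilon$ and by at most $2d\epsilon\le2^{-m}-\epsilon$. So at most one of them has this coordinate in $2^{-m}\bZ+(-\epsilon,0)$. It follows that at least $d+1$ of the points lie in $\Omega_{m,\epsilon}$. The median lies between the smallest and the largest value of $g_\epsilon=\bar S$ at these points, and hence
\[
|f(x)-g(x)|\le\max_{0\le i\le2d}|f(x)-\bar S(\xi_i(x))|.
\]
Each $\xi_i$ has Jacobian at least $2^{-d}$, so a change of variables gives
\[
\|f-g\|_{L^p(\Omega)}\le\sum_{i=0}^{2d}\|f-f\circ\xi_i\|_{L^p(\Omega)}+(2d+1)2^{d/p}\|f-\bar S\|_{L^p(\Omega)}.
\]
The sum over $i$ tends to zero as $\epsilon\to0$. This is clear if $f$ is continuous on $[0,1]^d$, which covers $p=\infty$ by (F1), since then $s>d/q$. For $p<\infty$ it follows from the density of continuous functions in $L^p$ and the bound on the Jacobians. Choosing $\epsilon$ small and using (\ref{rounded error}), we obtain
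\[
\|f-g\|_{L^p(\Omega)}\le CN^{-s/d}\le C(W^2L^2\log W)^{-s/d}.
\]

We have found such a $g\in\NN(C_1W,C_1L)$ for all $W\ge2$ and $L\ge1$. Given $W\ge W^*:=2C_1$ and $L\ge L^*:=C_1$, apply this with $\lfloor W/C_1\rfloor$ and $\lfloor L/C_1\rfloor$ in place of $W$ and $L$. The network then lies in $\NN(W,L)$, and the error bound changes only by a constant factor.
\end{proof}

\end{document}
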